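# Exact Stability Criteria for State-Action Sets under Regularized Policy Gradient Methods

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine which state-action sets of a general-sum stochastic game are stable under regularized policy gradient learning. Abbadi, Laraki and Mertikopoulos proved that it suffices for every allowed action to have a larger Q-value than every excluded one, and they asked for a characterization. We give one for every game and every regularizer of their class, allowing each player to choose their own step sizes. For steep regularizers, a set is stochastically asymptotically stable under all such methods *if and only if* every excluded action has a negative advantage throughout its span. For other regularizers, exactly one further inequality is required. The guarantee includes convergence rates from a full neighborhood, and it covers constant step sizes and nonsummable bias. When all players must share a step size, we identify the exact threshold for convergence at these rates under steep regularizers. We also show that no intrinsic characterization exists in that case, since changing the unit of one player's rewards can destroy stability.

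## 1 Introduction

In a stochastic game [20], an action earns a reward and also influences which state comes next. Independent learners in such a game need not approach an equilibrium, but they may still discard some actions for good. Their policies then approach a face of the policy space, described by the actions that survive at each state.

In normal-form games, the stable faces are well understood. Ritzberger and Weibull [16] identified them, for a class of selection dynamics, with the sets that are *closed under better replies* (club). Boone and Mertikopoulos [7] established the corresponding equivalence for regularized learning, and a continuous-time version covering nonsteep regularizers appears in [2].

For stochastic games, Giannou et al. [11] proved local convergence to strict Nash policies. The closest work to ours is that of Abbadi, Laraki and Mertikopoulos [1], who introduced *Q-club* sets, in which each allowed action has a higher Q-value than each excluded action. They proved that these sets are stochastically asymptotically stable [1, Theorem 2], and they obtained rates from a region of score space that need not correspond to a neighborhood of the face [1, Theorem 3]. They also observed that the Q-club property is strictly stronger than closedness under better replies. Their principal open problem is the following:

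*Is there a game-theoretic condition that is both necessary and sufficient for a state-action set to be stable under learning?*

The answer depends on whether the players coordinate their step sizes. The analysis of [1] assumes that they do, whereas separate timescales are common in independent learning [10, 14]. We treat both cases.

1. We characterize the sets that are stable under every admissible method with a given regularizer (Theorem 1). They are the club sets, subject to one explicit additional inequality if the regularizer is not steep. Sufficiency holds under weaker conditions on the set, the step sizes and the feedback than [1, Theorem 2], and it comes with a rate.
2. We extend the rates of [1, Theorem 3] to all club sets and to a larger domain of initializations (Theorem 2). For steep regularizers, this domain contains a full neighborhood of the face.
3. For a common step size and a steep regularizer, the characterization persists in turn-based, single-controller, additive and finite-horizon games (Proposition 2). In general games, we give an exact criterion for fast convergence (Theorem 3). For the entropic and Euclidean methods, we also characterize stability itself for almost every reward function (Corollary 2).
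4. For a common step size, we show that stability is not determined by the players' preferences over policies, and that it is not a semialgebraic property of the game (Theorem 4).

Several ingredients are borrowed. Our energy is, up to sign and a constant, the Fenchel coupling of Mertikopoulos and Sandholm [15] to an excluded action. Freezing a policy by extreme initial scores follows [2]. The index in Theorem 3 adapts transverse Lyapunov exponents [3] and invasion rates [12, 19], and its continuous-time entropic case belongs to that classical theory. What we add there is the treatment of arbitrary steep regularizers and noisy discrete updates. Finally, relative learning rates are known to affect the stability of equilibria in continuous games [8], and ordinal preferences do not determine the stability of non-product sets in normal-form games [2].

## 2 Preliminaries

**Setup of the game.** We use the model of [1]. There are finitely many players $i\in\mathcal N$, states $s\in\mathcal S$ and actions $\alpha_i\in\mathcal A_i$, with real rewards $r_i(s,\alpha)$ and initial distribution $\rho$. The transition kernel satisfies $\sum_{s'}P(s'\mid s,\alpha)<1$, and the missing mass is the probability that the episode ends. We write $k=(i,s)$ for a player-state pair. A stationary policy profile $\pi\in\Pi$ consists of one block $\pi_k\in\Delta(\mathcal A_i)$ for each pair. Policies carry the $\ell_1$ norm, and the score space $\mathcal Y=\prod_k\mathbb R^{\mathcal A_i}$ carries the $\ell_\infty$ norm.

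**Values and advantages.** Let $V_{i,s}(\pi)$ be the expected total reward of player $i$ from state $s$. Let $Q_i^\pi(s,\alpha)$ be the same quantity when the first action of player $i$ is $\alpha$. The expected number of visits to $s$ is denoted by $d^\pi(s)$, and, as in [1], it is assumed positive for all $\pi$ and $s$. The policy gradient field and the *weighted advantage* are

$$v_{k\alpha}(\pi)=d^\pi(s)Q_i^\pi(s,\alpha),\qquad g_{k\alpha}(\pi)=v_{k\alpha}(\pi)-\langle v_k(\pi),\pi_k\rangle=d^\pi(s)\big[Q_i^\pi(s,\alpha)-V_{i,s}(\pi)\big].\tag{1}$$

Both are rational functions without poles on $\Pi$, so they are smooth, bounded and Lipschitz.

**State-action sets.** A state-action set $\mathcal B$ specifies a nonempty set $\mathcal B_k\subseteq\mathcal A_i$ of allowed actions for each pair. Its span is the face $\mathcal C=\prod_k\Delta(\mathcal B_k)$. We write $\mathcal X=\{(k,\alpha):\alpha\notin\mathcal B_k\}$ for the excluded actions, and we assume $\mathcal X\ne\varnothing$ to avoid trivialities. The distance to the face is

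$$D(\pi)=\operatorname{dist}_1(\pi,\mathcal C)=2\sum_{(k,\alpha)\in\mathcal X}\pi_{k\alpha}.\tag{2}$$

## 3 Regularized policy gradient learning

**Regularizers.** A *kernel* is a continuous function $\theta:[0,1]\to\mathbb R$ that is $C^1$ on $(0,1]$ and twice differentiable on $(0,1)$, with $K=\inf\theta''>0$. We set $\theta'(0)=\lim_{p\downarrow0}\theta'(p)$ and call $\theta$ *steep* if this limit is $-\infty$. The entropic kernel $p\log p$ is steep, and the Euclidean kernel $p^2/2$ is not. Let

$$h_k^*(y_k)=\max_{p\in\Delta(\mathcal A_i)}\sum_\alpha\big[y_{k\alpha}p_\alpha-\theta(p_\alpha)\big].$$

The maximizer $\psi_k(y)=\nabla h_k^*(y_k)$ defines the *mirror map* $\psi$, which is Lipschitz. The *rate function* $\varphi$ is the inverse of $\theta'$, extended by $0$ below $\theta'(0)$ and by $1$ above $\theta'(1)$.

**The learning template.** The players update their scores and policies by

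$$Y_{i,n+1}=Y_{i,n}+\gamma_{i,n}\widehat v_{i,n},\qquad \pi_n=\psi(Y_n),\qquad \widehat v_{i,n}=v_i(\pi_n)+U_{i,n}+b_{i,n}.\tag{RPG}$$

The scores and the bias $b_n$ are adapted to a filtration $(\mathcal F_n)$. The noise satisfies $\mathbb E[U_{i,n}\mid\mathcal F_n]=0$ and $\mathbb E[\|U_{i,n}\|_\infty^2\mid\mathcal F_n]\le\sigma_{i,n}^2$. The *clock* of player $i$ is $\tau_{i,n}=\sum_{m<n}\gamma_{i,m}$. A *method* specifies such a process for each initial score $Y_1$ and each base step size $\gamma\in(0,1]$.

**Definition 1.** A method is *admissible* if $\gamma_{i,n}=\gamma a_{i,n}$ with $a_{i,n}>0$, and

$$\sum_n a_{i,n}=\infty,\qquad \sup_n a_{i,n}(1+\sigma_{i,n}^2)<\infty,\qquad \|b_{i,n}\|_\infty\le B_n+\bar B\gamma\ \text{ with }B_n\to0.\tag{3}$$

Here $a_{i,n}$, $\sigma_{i,n}$, $B_n$ and $\bar B$ are deterministic and independent of $\gamma$ and $Y_1$. The method is *synchronous* if $a_{i,n}$ does not depend on $i$.

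For $a_{i,n}=n^{-\ell_\gamma}$, $B_n=O(n^{-\ell_b})$ and $\sigma_{i,n}=O(n^{\ell_\sigma})$, it suffices that $\ell_\gamma\in[0,1]$, $\ell_b>0$ and $2\ell_\sigma\le\ell_\gamma$. The stability theorem of [1] requires synchrony and the stronger conditions $\ell_\gamma\in(1/2,1]$, $\ell_b>1-\ell_\gamma$ and $\ell_\sigma<\ell_\gamma-1/2$. By the estimates in [1, Appendix E], condition (3) covers optimistic and extragradient updates with constant steps. It also covers REINFORCE with exploration $n^{-\ell_\varepsilon}$ whenever $0<\ell_\varepsilon\le\ell_\gamma$.

## 4 From sufficient conditions to characterizations

### 4.1 Stochastic stability and attraction

We order the quantifiers as in [1, Theorem D.1].

**Definition 2.** The face $\mathcal C$ is *stochastically stable* under a method if, for every neighborhood $\mathcal U$ of $\mathcal C$ and every $\eta\in(0,1)$, there are a neighborhood $\mathcal V$ and a threshold $\bar\gamma>0$ such that

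$$\mathbb P(\pi_n\in\mathcal U\text{ for all }n)\ge1-\eta\qquad\text{whenever }\psi(Y_1)\in\mathcal V\text{ and }\gamma\le\bar\gamma.$$

It is *stochastically asymptotically stable* if the event can also be required to include $D(\pi_n)\to0$.

### 4.2 Q-club is not necessary

Recall from [1] that $\mathcal B$ is *Q-club* if

$$Q_i^\pi(s,\alpha)<Q_i^\pi(s,\beta)\qquad\text{for all }\pi\in\mathcal C,\ (k,\alpha)\in\mathcal X,\ \beta\in\mathcal B_k.\tag{4}$$

We compare an excluded action only with the policy being played.

**Definition 3.** The set $\mathcal B$ is *club* if

$$Q_i^\pi(s,\alpha)<V_{i,s}(\pi)\qquad\text{for all }\pi\in\mathcal C,\ (k,\alpha)\in\mathcal X.\tag{5}$$

Equivalently, the margin $c^*=-\max_{(k,\alpha)\in\mathcal X}\max_{\pi\in\mathcal C}g_{k\alpha}(\pi)$ is positive.

This is the property $\operatorname{Qbtr}(\mathcal B)=\mathcal B$ of [1, Proposition 1], where it is shown to be strictly weaker than (4). The following variant of the one-player example given there shows how much can be lost by requiring (4).

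**Example 1** (Matching pennies with waiting). Consider a zero-sum game with one state. Both players can play $H$ or $T$, in which case the episode ends and player 1 earns $1$ for a match and $0$ otherwise. Player 1 can also play $W$, which earns $-1/4$ and repeats the state with probability $1/2$. Let $\mathcal B$ exclude only $W$.

On $\mathcal C$, we have $V_1\in[0,1]$ and $Q_1(W)=V_1/2-1/4<V_1$, so $\mathcal B$ is club. It is not Q-club, because $Q_1(W)=1/4>0=Q_1(T)$ when both players choose $H$.

Every club set allows player 1 to play $H$ or $T$, since always waiting yields $-1/2$. The cycle of better replies then forces the set to contain $\mathcal B$. Hence the only Q-club set in this game is the one that excludes nothing. ✦

### 4.3 Stability of club sets

A nonsteep mirror map can revive an action whose probability is zero. To say when this happens, we use the curvature weights of [15]. For a mixed action $p$ that is not pure, let

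$$\omega_\beta(p)=\frac{1/\theta''(p_\beta)}{\sum_{\beta':\,p_{\beta'}>0}1/\theta''(p_{\beta'})}\quad\text{if }p_\beta>0,\qquad \omega_\beta(p)=0\quad\text{otherwise}.\tag{6}$$

For pure $p$, let $\omega(p)=p$.

**Definition 4.** The set $\mathcal B$ is *$\theta$-compatible* if $\theta$ is steep, or if

$$Q_i^\pi(s,\alpha)\le\sum_\beta\omega_\beta(\pi_k)\,Q_i^\pi(s,\beta)\qquad\text{for all }\pi\in\mathcal C,\ (k,\alpha)\in\mathcal X.\tag{7}$$

For the Euclidean kernel, the right-hand side is the unweighted mean of the Q-values of the actions in use. We can now state our main result.

**Theorem 1.** *For every game, kernel $\theta$ and state-action set $\mathcal B$, the following are equivalent:*

(a) *$\mathcal B$ is club and $\theta$-compatible.*

(b) *$\mathcal C$ is stochastically asymptotically stable under every admissible method with kernel $\theta$.*

(c) *$\mathcal C$ is stochastically stable under every admissible method with kernel $\theta$.*

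*In this case, for each $c\in(0,c^*)$, the event in Definition 2 can be required to include*

$$\pi_{k\alpha,n}\le\varphi\big(\theta'(\pi_{k\alpha,1})+c_1-c\,\tau_{i,n}\big)\qquad\text{for all }n\ge1,\ (k,\alpha)\in\mathcal X,\tag{8}$$

*where $c_1$ depends only on $\theta$ and on the numbers of actions.*

A Q-club set satisfies (a) for every kernel, so Theorem 1 contains [1, Theorem 2]. For the entropic kernel, (8) gives $\pi_{k\alpha,n}\le\pi_{k\alpha,1}e^{c_1-c\tau_{i,n}}$. For a nonsteep kernel, it gives convergence in finitely many episodes. In Example 1, the mean of $Q_1(H)$ and $Q_1(T)$ is $1/2$, while $Q_1(W)\le1/4$. That face is therefore stable under both the entropic and the Euclidean methods.

Sufficiency rests on the energy

$$E_{k\alpha}(y)=y_{k\alpha}-h_k^*(y_k),\qquad\text{for which}\qquad\langle\nabla E_{k\alpha}(y),v(\psi(y))\rangle=g_{k\alpha}(\psi(y)).\tag{9}$$

Its drift is the weighted advantage, whatever the kernel, and it involves the scores of a single player. It also differs by a bounded amount from the quantity that determines $\pi_{k\alpha}$. A bounded error is harmless for steep kernels. For other kernels it permits an initial excursion, which we control with (7).

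Necessity follows from the next proposition, which identifies the methods that fail.

**Proposition 1.**

(a) *If $\mathcal B$ is not $\theta$-compatible, then $\mathcal C$ is not stochastically stable under any synchronous admissible method.*

(b) *If $\mathcal B$ is not club, then $\mathcal C$ is not stochastically stable under a deterministic method in which one player uses steps $\gamma n^{-2/3}$ and the others use $\gamma/n$. This method uses exact gradients if $c^*<0$, and a bias of size $n^{-1/12}$ if $c^*=0$.*

Theorem 1 also explains the role of condition (4). Up to ties, it is what stability under all kernels at once requires.

**Corollary 1.** *The face $\mathcal C$ is stochastically asymptotically stable for every kernel and every admissible method if and only if $\mathcal B$ is club and (4) holds with weak inequalities.*

### 4.4 Fast convergence with large steps

The energy (9) is concave, so its upper estimate has no second-order error. This removes the need for a small base step size.

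**Theorem 2.** *Let $\mathcal B$ be club and let $\theta$ be any kernel. Consider (RPG) with deterministic steps such that, for every player,*

$$\tau_{i,n}\to\infty,\qquad\|b_{i,n}\|_\infty\le B_n\to0,\qquad\sum_n\frac{\gamma_{i,n}^2\sigma_{i,n}^2}{(1+\tau_{i,n+1})^2}<\infty.$$

*For all $c\in(0,c^*)$ and $\eta\in(0,1)$, there are constants $c_1$ and $M_0$ with the following property. If $M\ge M_0$ and $Y_{k\alpha,1}\le\max_\beta Y_{k\beta,1}-M$ for all $(k,\alpha)\in\mathcal X$, then, with probability at least $1-\eta$,*

$$\pi_{k\alpha,n}\le\varphi(c_1-M-c\,\tau_{i,n})\qquad\text{for all }n\ge1,\ (k,\alpha)\in\mathcal X.$$

These hypotheses include all schedules of [1, Theorem 3]. The domain used there places each excluded score far below *every* allowed score. Here it only has to lie far below the *largest* one. For steep kernels, this holds for all initializations in a neighborhood of $\mathcal C$.

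### 4.5 Synchronous learning

Proposition 1(b) uses unequal step sizes. In several standard classes of games, this can be avoided. Call a game *simple* if each state $s$ has at least one of the following properties:

(i) the transitions from $s$ depend on the action of at most one player;

(ii) the rewards and transitions at $s$ are sums of functions of individual actions;

(iii) play can never return to $s$.

Turn-based, single-controller, switching-control, additive and finite-horizon games are all simple.

**Proposition 2.** *In a simple game, $\mathcal B$ is club if and only if (5) holds at the deterministic policies of $\mathcal C$. Moreover, Theorem 1 remains true when (b) and (c) are restricted to synchronous methods.*

In other games, a common clock may carry the players past a profitable deviation before it can grow. The relevant quantity is then a time average. Let $\psi^{\mathcal B}$ be the mirror map restricted to $\mathcal C$, and let $\Phi_t$ be the flow of $\dot y=v(\psi^{\mathcal B}(y))$. Define the *invasion index*

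$$\Lambda=\max_{(k,\alpha)\in\mathcal X}\ \lim_{T\to\infty}\frac1T\sup_{y\in\mathcal Y}\int_0^Tg_{k\alpha}\big(\psi^{\mathcal B}(\Phi_ty)\big)\,dt.\tag{10}$$

By subadditivity, the limit exists and equals the infimum over $T>0$. Clearly $\Lambda\le-c^*$.

**Theorem 3.** *Fix a steep kernel and a synchronous admissible method.*

(a) *If $\Lambda<0$, then $\mathcal C$ is stochastically asymptotically stable. For each $c\in(0,-\Lambda)$, there is a constant $c_1$ for which the event in Definition 2 can be required to include (8).*

(b) *Conversely, suppose that (8) holds for some $c>0$ and $c_1$ with probability at least $1/2$, for all small $\gamma$ and all initializations in a fixed neighborhood of $\mathcal C$. Then $\Lambda\le-c$.*

(c) *If the kernel is entropic and $\Lambda>0$, then $\mathcal C$ is not stochastically stable.*

Thus, when $\Lambda<0$, the supremum of the attainable rates is exactly $-\Lambda$. We also obtain a characterization for each individual synchronous method, which covers the projected and entropic schemes of [1].

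**Corollary 2.** *Fix the transitions, the initial distribution, and a kernel that is nonsteep or entropic. For Lebesgue-almost every reward function, the following holds for every $\mathcal B$ and every synchronous admissible method. Stochastic stability and stochastic asymptotic stability of $\mathcal C$ are both equivalent to $\theta$-compatibility in the nonsteep case, and to $\Lambda<0$ in the entropic case.*

### 4.6 Preferences are not enough under a common clock

Unlike (5), the index (10) refers to the dynamics. Our last result shows that this cannot be avoided.

**Theorem 4.** *The following statements hold for synchronous admissible methods with the entropic kernel, already in games with three players and one state.*

(a) *There are two games that differ only by a positive rescaling of one player's rewards, and a face that is stochastically asymptotically stable in the first but not stochastically stable in the second.*

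(b) *There is a family of games depending affinely on two parameters for which the set of parameters making a fixed face stochastically stable is not semialgebraic.*

Part (a) rules out every criterion that is invariant under a change of utility units, including those based on better replies or on Nash and correlated equilibria. Part (b) rules out every criterion built from finitely many polynomial inequalities in the game data, even with quantifiers over policies.

## 5 Concluding remarks

Closedness under better replies remains the right stability concept in stochastic games, provided that the regularizer is steep and stability must hold regardless of the players' relative speeds. Nonsteep regularizers add condition (7). A common clock can stabilize further faces, but this effect depends on the units of the rewards.

Two questions about individual synchronous methods are not settled here. We do not decide stability in the critical cases excluded by Corollary 2. Also, for steep kernels other than the entropy, we show that $\Lambda>0$ rules out the rate (8), but not that it rules out stability itself.

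## A General roadmap

Appendix B states the external results we use. Appendix C relates the energy (9) to the probabilities of excluded actions. Appendix D shows that a smooth energy follows its drift up to a small fraction of elapsed time, which already gives sufficiency for steep kernels. Appendix E proves the results of Section 4. Ergodic theory is needed only for Theorems 3(c) and 4.

## B Auxiliary results

**Theorem B.1** (Hájek–Rényi inequality [9]). *Let $(M_n)_{n\ge1}$ be a square-integrable martingale with $M_1=0$, and let $(w_n)$ be deterministic, positive and nondecreasing. Then*

$$\mathbb P(|M_n|>w_n\text{ for some }n)\le\sum_n\frac{\mathbb E(M_{n+1}-M_n)^2}{w_{n+1}^2}.$$

**Theorem B.2** (Maximal time averages [18]). *For a continuous flow $\Theta$ on a compact metric space and a continuous function $f$,*

$$\lim_{T\to\infty}\frac1T\max_x\int_0^Tf(\Theta_tx)\,dt=\sup\Big\{\int f\,d\mu:\ \mu\text{ an ergodic invariant probability measure}\Big\}.$$

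**Theorem B.3** (Oseledets–Pesin; see [17]). *Let $f$ be a $C^2$ diffeomorphism of a compact manifold, and let $\mu$ be an invariant probability measure. At $\mu$-almost every $x$, the tangent space splits as $H^u\oplus H^{cs}$ with the following properties. Every $z\in H^{cs}$ satisfies $\limsup_n n^{-1}\log\|Df^n(x)z\|\le0$. The space $H^u$ is tangent at $x$ to a $C^1$ disc whose points $x'$ satisfy $\operatorname{dist}(f^{-n}x',f^{-n}x)\to0$.*

## C Mirror maps and multipliers

Fix a pair $k$ and suppress its index. For a nonempty set $B$ of actions, let $\psi^B$ be the mirror map on $\Delta(B)$, which is Lipschitz. The optimality conditions [1, Proposition C.1(d)] provide a multiplier $\lambda^B(y)$ such that, for all $\beta\in B$,

$$\psi^B_\beta(y)=\varphi\big(y_\beta-\lambda^B(y)\big),\qquad y_\beta-\lambda^B(y)\le\theta'\big(\psi^B_\beta(y)\big),\tag{C.1}$$

with equality in the second relation if $\psi_\beta^B(y)>0$. We write $\lambda$ when $B=\mathcal A_i$, and $\lambda^{\mathcal B}$ when $B=\mathcal B_k$.

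**Lemma C.1.**

(a) *Each $\lambda^B$ is $1$-Lipschitz, and $\lambda^B\le\lambda$. Summing over all pairs, $\|\psi(y)-\psi^{\mathcal B}(y)\|_1=D(\psi(y))$.*

(b) *The numbers $h^*(y)$, $\lambda(y)$ and $\max_\beta y_\beta$ are within $C_0$ of one another, where $C_0$ depends only on $\theta$ and the numbers of actions.*

(c) *We have $\nabla\lambda^B(y)=\omega(\psi^B(y))$ for almost every $y$, and at every $y$ near which the support of $\psi^B$ is constant.*

*Proof.* (a) By (C.1), $\lambda^B(y)$ is the largest $\ell$ with $\sum_{\beta\in B}\varphi(y_\beta-\ell)\ge1$. It is therefore nondecreasing in $y$ and in $B$, and it commutes with adding a constant to all scores. This gives the first two claims. It follows that $\psi_\beta\le\psi^B_\beta$ on $B$. Hence the distance between the two maps is twice the excluded mass.

(b) Let $m$ be the number of actions. An action $\beta$ with maximal score has $\psi_\beta\ge1/m$, so $y_\beta-\lambda\in[\theta'(1/m),\theta'(1)]$. Moreover, $|h^*(y)-y_\beta|\le m\max|\theta|$.

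(c) Let $p=\psi^B(y)$ have support $S$. By Rademacher's theorem, it suffices to treat points where $\psi^B$ and $\lambda^B$ are both differentiable, and points where the support is locally constant. In either case, $\psi^B_\beta(y+z)=o(\|z\|)$ for $\beta\notin S$, since these coordinates are at their minimum.

Suppose $|S|\ge2$, and put $\ell=\lambda^B(y+z)-\lambda^B(y)=O(\|z\|)$. Expanding (C.1) and summing over actions gives

$$\sum_{\beta\in S}\frac{z_\beta-\ell}{\theta''(p_\beta)}=o(\|z\|),$$

that is, $\ell=\langle\omega(p),z\rangle+o(\|z\|)$. If instead $S=\{\beta\}$, the function $y_\beta-\lambda^B(y)$ attains its maximum $\theta'(1)$ at $y$. It is differentiable or locally constant there, so its gradient vanishes. ∎

## D Energy functions and stochastic stability

Throughout this appendix, the method is admissible.

**Lemma D.1.** *Let $E$ have a bounded Lipschitz gradient. Suppose that $E$ depends only on the scores of players who share the steps $\gamma_n$ and the clock $\tau_n$. For every $\delta>0$, the probability that*

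$$\Big|E(Y_n)-E(Y_1)-\sum_{m<n}\gamma_m\langle\nabla E(Y_m),v(\pi_m)\rangle\Big|\le\delta(1+\tau_n)\quad\text{for all }n\tag{D.1}$$

*tends to $1$ as $\gamma\to0$, uniformly in $Y_1$.*

*Proof.* Let $C$ denote constants independent of $\gamma$, $m$ and $Y_1$, and restrict $\widehat v_m$ to the players concerned. By (3), $\gamma_m\mathbb E[\|\widehat v_m\|_\infty^2\mid\mathcal F_m]\le C\gamma$. Put $\xi_m=E(Y_{m+1})-E(Y_m)$. Taylor's formula and the Lipschitz continuity of $E$ give, respectively,

$$\big|\mathbb E[\xi_m\mid\mathcal F_m]-\gamma_m\langle\nabla E(Y_m),v(\pi_m)\rangle\big|\le C\gamma_m(B_m+\gamma),\qquad\mathbb E[\xi_m^2]\le C\gamma\gamma_m.$$

For any $m_0$, the sum of the first bound over $m<n$ is at most

$$C\gamma\sum_{m<m_0}a_mB_m+C\Big(\gamma+\sup_{m\ge m_0}B_m\Big)\tau_n.$$

Choosing $m_0$ large and then $\gamma$ small makes this at most $\delta(1+\tau_n)/2$.

It remains to bound the martingale $\sum_{m<n}(\xi_m-\mathbb E[\xi_m\mid\mathcal F_m])$. By Theorem B.1, its absolute value ever exceeds $\delta(1+\tau_n)/2$ with probability at most

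$$\frac{4C\gamma}{\delta^2}\sum_m\frac{\gamma_m}{(1+\tau_{m+1})^2}\le\frac{4C\gamma}{\delta^2}\int_0^\infty\frac{dt}{(1+t)^2}=\frac{4C\gamma}{\delta^2}.\qquad∎$$

The next lemma is the usual finite-horizon comparison with the mean dynamics (cf. [5]).

**Lemma D.2.** *Suppose that the method is synchronous. Let $y(t)$ solve $\dot y=v(\psi(y))$ with $y(0)=Y_1$, and let $n(T)=\min\{n:\tau_n\ge T\}$. Then $Y_{n(T)}\to y(T)$ in probability as $\gamma\to0$.*

*Consequently, $\mathcal C$ is not stochastically stable if, for some $r>0$, every neighborhood of $\mathcal C$ contains the initial policy of a solution that reaches $\{D>r\}$.*

*Proof.* Apply Lemma D.1 to the coordinate functions. Since the field is bounded and Lipschitz, $y(\tau_n)-Y_1-\sum_{m<n}\gamma_mv(\psi(y(\tau_m)))=O(\gamma)$ for $n\le n(T)$. On the event (D.1), the discrete Grönwall inequality then gives $\|Y_{n(T)}-y(T)\|\le C_T(\delta+\gamma)$. As $\delta$ is arbitrary, the first claim follows. In the situation of the second claim, the iterates leave $\{D\le r\}$ with probability tending to $1$. ∎

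**Lemma D.3.** *For each $(k,\alpha)\in\mathcal X$, let $W_{k\alpha}$ be a bounded function with bounded Lipschitz gradient, equal to zero unless the method is synchronous. Suppose that, for some $c'>c>0$ and $r_0>0$,*

$$\langle\nabla(E_{k\alpha}+W_{k\alpha})(y),v(\psi(y))\rangle\le-c'\qquad\text{whenever }D(\psi(y))\le r_0.\tag{D.2}$$

*Set $c_1=2C_0+2\max\|W_{k\alpha}\|_\infty+1$. With probability tending to $1$ as $\gamma\to0$, uniformly in $Y_1$, the inequality in (8) holds at every $n$ such that $D(\pi_m)\le r_0$ for all $m<n$. If $\theta$ is steep, then $\mathcal C$ is stochastically asymptotically stable with the rate (8).*

*Proof.* Apply Lemma D.1 to each $E_{k\alpha}+W_{k\alpha}$ with $\delta=\min\{1,c'-c\}$. For $n$ as in the statement, this function increases by at most $1-c\tau_{i,n}$ between episodes $1$ and $n$. Lemma C.1(b) and (C.1) yield

$$Y_{k\alpha,n}-\lambda_k(Y_n)\le\theta'(\pi_{k\alpha,1})+c_1-c\tau_{i,n},$$

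and applying $\varphi$ proves the first claim.

Now let $\theta$ be steep, and choose $r\in(0,r_0]$ with $\{D\le r\}\subseteq\mathcal U$. For $\pi_1$ close enough to $\mathcal C$, we have $2\sum_{\mathcal X}\varphi(\theta'(\pi_{k\alpha,1})+c_1)\le r$. By induction, $D(\pi_n)\le r$ and (8) hold for all $n$. Convergence follows from $\tau_{i,n}\to\infty$. ∎

## E Omitted proofs from Section 4

### E.1 Sufficiency in Theorem 1

Assume (a), and fix $c<c'<c^*$. By (9) and the continuity of $g$, condition (D.2) holds with $W=0$ for some $r_0>0$. Lemma D.3 settles the steep case, so suppose that $\theta'(0)$ is finite. Write $D_n=D(\pi_n)$, and choose $r\in(0,r_0]$ with $\{D\le r\}\subseteq\mathcal U$.

*Step 1: Late episodes.* Let $T=(\theta'(1)-\theta'(0)+c_1)/c$. On the event of Lemma D.3,

$$\pi_{k\alpha,n}=0\qquad\text{if }\tau_{i,n}\ge T\text{ and }D_m\le r\text{ for all }m<n.\tag{E.1}$$

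*Step 2: A second energy.* Fix $(k,\alpha)\in\mathcal X$ and set $G(y)=y_{k\alpha}-\lambda_k^{\mathcal B}(y)-\theta'(0)$. Since $\lambda^{\mathcal B}\le\lambda$ and $\varphi$ is $1/K$-Lipschitz,

$$\psi_{k\alpha}(y)\le[G(y)]_+/K.\tag{E.2}$$

Let $\varpi$ be the modulus of continuity of $\theta'$ on $[0,1]$. If $D_1<2$, some allowed action $\beta$ has $\pi_{k\beta,1}>0$. By (C.1) and Lemma C.1(a), we have at $Y_1$

$$\lambda_k-\lambda_k^{\mathcal B}=\theta'(\psi^{\mathcal B}_{k\beta})-\theta'(\psi_{k\beta})\le\varpi(D_1),\qquad Y_{k\alpha,1}-\lambda_k-\theta'(0)\le\varpi(D_1).$$

Hence $G(Y_1)\le2\varpi(D_1)$.

By Lemma C.1(c) and compatibility, $\langle\nabla G(y),v(\psi^{\mathcal B}(y))\rangle\le0$ for almost every $y_k$, whatever the other blocks are. Let $G_\delta$ be the convolution of $G$, in the block $y_k$, with a smooth density supported in the ball of radius $\delta$. Since $G$ is $2$-Lipschitz, $|G_\delta-G|\le2\delta$, and $G_\delta$ has a bounded Lipschitz gradient. For $\|z\|\le\delta$, Lemma C.1(a) gives

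$$\|v(\psi^{\mathcal B}(y-z))-v(\psi(y))\|_\infty=O\big(\delta+D(\psi(y))\big).$$

Averaging over $z$, we obtain a constant $L$, independent of $\delta$, with

$$\langle\nabla G_\delta(y),v(\psi(y))\rangle\le L\big(\delta+D(\psi(y))\big)\qquad\text{for all }y.$$

*Step 3: Early episodes.* Apply Lemma D.1 to each of the functions $G_\delta$. With probability tending to $1$, whenever $\tau_{i,n}<T$,

$$G(Y_n)\le2\varpi(D_1)+(5+T+LT)\delta+L\sum_{m<n}\gamma_{i,m}D_m.\tag{E.3}$$

To combine the different clocks, put $w_m=\sum_i\gamma_{i,m}\mathbf 1\{\tau_{i,m+1}<T\}$. Then $\sum_mw_m\le|\mathcal N|T$, and $\gamma_{i,m}\le w_m$ in (E.3). Use (E.1) for the players with $\tau_{i,n}\ge T$, and (E.2)–(E.3) for the others. As long as $D_m\le r$ for all $m<n$, this gives

$$D_n\le C\big(\varpi(D_1)+\delta\big)+C\sum_{m<n}w_mD_m,$$

where $C$ does not depend on $\delta$, $\gamma$ or $Y_1$. By Grönwall's inequality,

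$$D_n\le C\big(\varpi(D_1)+\delta\big)e^{C|\mathcal N|T}.$$

Choose $\mathcal V$ and $\delta$ so that this bound is at most $r$. Then choose $\bar\gamma$ so that all the events above hold together with probability at least $1-\eta$. By induction, $D_n\le r$ for all $n$. Lemma D.3 now gives (8), and hence convergence. This proves (a)⇒(b). ∎

### E.2 Necessity in Theorem 1

The implication (b)⇒(c) is immediate, and (c)⇒(a) follows from Proposition 1. We first show that a violation of (5) can be moved to a convenient policy. Clearing denominators by a determinant is a familiar device for stochastic games; see, e.g., [4].

**Lemma E.1.** *Suppose that $g_{k\alpha}\ge0$ at some point of $\mathcal C$, where $(k,\alpha)\in\mathcal X$ and $k=(i,s)$.*

(a) *There is $\pi^*\in\mathcal C$ with $g_{k\alpha}(\pi^*)\ge0$ and $\pi_i^*$ deterministic. In a simple game, all of $\pi^*$ can be taken deterministic.*

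(b) *Write $\pi_k^*=e_\beta$, and let $\pi^p$ replace this block by $pe_\alpha+(1-p)e_\beta$. Then $v_{k\alpha}(\pi^p)-v_{k\beta}(\pi^p)\ge0$ for all $p\in[0,1]$.*

*If the assumed inequality is strict, so are the conclusions.*

*Proof.* (a) Let $P^\pi$ and $r_i^\pi$ be the transition matrix and reward vector under $\pi$. Let $\bar P$ and $\bar r$ be the transition row and reward at $s$ when player $i$ chooses $\alpha$ against $\pi_{-i}$. Since $V_i=(I-P^\pi)^{-1}r_i^\pi$, the Schur complement formula gives

$$\det\begin{pmatrix}I-P^\pi&r_i^\pi\\ e_s^\top-\bar P&\bar r\end{pmatrix}=\det(I-P^\pi)\,\big[Q_i^\pi(s,\alpha)-V_{i,s}(\pi)\big].\tag{E.4}$$

Here $\det(I-P^\pi)>0$, because $P^\pi$ has spectral radius less than $1$.

Every block other than $(j,s)$ with $j\ne i$ enters only one row, and it does so affinely. The determinant is thus affine in each such block. We may move these blocks to vertices one at a time without decreasing it, which proves the first claim.

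In a simple game, the blocks $(j,s)$ can be treated in the same way, because either (E.4) or the advantage itself is affine in each of them:

- If only player $i$ affects the transitions at $s$, the block enters only the last column.
- If player $i$ does not affect them, the advantage is $\bar r-r_i^\pi(s)$.
- If $s$ is additive, subtracting row $s$ from the last row removes the block from the last row.
- If play cannot return to $s$, the values of its successors do not depend on the block, so $Q_i^\pi(s,\alpha)$ and $V_{i,s}(\pi)$ are both affine in it.

(b) Let $V_{i,\rho}=\sum_{s'}\rho(s')V_{i,s'}$. For policies that differ only in block $k$, the performance-difference lemma [13] states that

$$V_{i,\rho}(\pi')-V_{i,\rho}(\pi)=d^{\pi'}(s)\,\langle\pi_k'-\pi_k,\,Q_i^\pi(s,\cdot)\rangle.$$

Put $q(p)=Q_i^{\pi^p}(s,\alpha)-Q_i^{\pi^p}(s,\beta)$. Applying the identity to $\pi^0$ and $\pi^p$ in both orders gives $p\,d^{\pi^p}(s)\,q(0)=p\,d^{\pi^0}(s)\,q(p)$. Hence $q(p)$ has the sign of $q(0)$, which is that of $g_{k\alpha}(\pi^*)$. ∎

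*Proof of Proposition 1.* (a) Let $\pi\in\mathcal C$ and $(k,\alpha)$ violate (7). Give each action in the support of $\pi$ the score $\theta'(p)$, where $p$ is its probability. Give $(k,\alpha)$ the score $\theta'(0)$, and give all remaining actions the score $\theta'(0)-1$.

At this score $y$, all multipliers vanish and $\psi(y)=\psi^{\mathcal B}(y)=\pi$. Moreover, the support of $\psi^{\mathcal B}$ is locally constant, and $G(y)=0$. By Lemma C.1(c), the derivative of $G$ along $\dot y=v(\psi(y))$ at time $0$ is $v_{k\alpha}(\pi)-\langle\omega(\pi_k),v_k(\pi)\rangle>0$. Thus $G(y(t))>0$ for some $t>0$.

If $\psi(y(t))$ were in $\mathcal C$, we would have $\lambda=\lambda^{\mathcal B}$ there. This would give $\psi_{k\alpha}(y(t))=\varphi(\theta'(0)+G(y(t)))>0$, a contradiction. So a solution starting in $\mathcal C$ leaves it, and Lemma D.2 applies.

(b) Choose $(k,\alpha)$ attaining the maximum that defines $c^*$, and take $\pi^*$, $\beta$ and the edge $\{\pi^p\}$ from Lemma E.1. Let player $i$ use the steps $\gamma n^{-2/3}$, and let the others use $\gamma/n$. Set

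$$\widehat v_n=v(\pi_n)+\kappa n^{-1/12}e_{k\alpha},$$

with $\kappa=0$ if $c^*<0$ and $\kappa=1$ if $c^*=0$. This method is admissible. In both cases, there is $\kappa'>0$ such that

$$v_{k\alpha}(\pi^p)-v_{k\beta}(\pi^p)+\kappa n^{-1/12}\ge2\kappa'n^{-1/12}\qquad\text{for all }p\text{ and }n.\tag{E.5}$$

Fix an open neighborhood $\mathcal V$ of $\mathcal C$ and $p_0\in(0,1)$ with $\pi^{p_0}\in\mathcal V$. For small $\gamma$, let $\bar n=\lceil\gamma^{-5}\rceil$ and choose the initial scores as follows.

- The opponents start within distance $\gamma$ of $\pi^*_{-i}$. This is possible because the image of $\psi$ contains all full-support policies.
- At $s$, player $i$ gives $\alpha$ and $\beta$ the scores $\theta'(p_0)$ and $\theta'(1-p_0)$.
- At every other state, the action prescribed by $\pi_i^*$ has score $0$.
- All remaining actions of player $i$ have score $-M$.

The signals are bounded. By (C.1) and Lemma C.1(b), we can therefore take $M$ so large that these remaining actions have total probability at most $\gamma$ through episode $\bar n+1$. For small $\gamma$, we then have $\pi_1\in\mathcal V$.

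During this period, the opponents' scores move by $O(\gamma\log\bar n)$. Thus $\pi_n$ stays within $O(\gamma\log(1/\gamma))=o(\bar n^{-1/12})$ of the edge. By (E.5), for small $\gamma$, the gap $Y_{k\alpha}-Y_{k\beta}$ grows by at least

$$\sum_{n\le\bar n}\kappa'\gamma n^{-3/4}\ge\kappa'\gamma\bar n^{1/4}\ge\kappa'\gamma^{-1/4}.$$

The initial gap does not depend on $\gamma$, so the gap is positive at episode $\bar n+1$ when $\gamma$ is small. Then $\pi_{k\alpha}\ge\pi_{k\beta}$, and so $D(\pi_{\bar n+1})\ge1-\gamma$. Definition 2 therefore fails for $\mathcal U=\{D<1/2\}$. ∎

*Proof of Corollary 1.* The weak form of (4) implies (7) for every kernel, so sufficiency follows from Theorem 1.

Conversely, Theorem 1 shows that $\mathcal B$ is club. Suppose that $Q_i^\pi(s,\alpha)>Q_i^\pi(s,\beta)$ for some $\pi\in\mathcal C$, some excluded $\alpha$ and some allowed $\beta$. By continuity, we may assume that the allowed coordinates of $\pi_k$ are positive and distinct. Take a polynomial kernel with $\theta''(p)=1+R(p-\pi_{k\beta})^2$. As $R\to\infty$, we have $\omega(\pi_k)\to e_\beta$. Hence (7) fails for large $R$, contrary to Theorem 1. ∎

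### E.3 Fast convergence with large steps

*Proof of Theorem 2.* Choose $\epsilon>0$ and $r_0>0$ such that $g_{k\alpha}\le-c-2\epsilon$ on $\{D\le r_0\}$ for all $(k,\alpha)\in\mathcal X$. By concavity,

$$E_{k\alpha}(Y_{n+1})-E_{k\alpha}(Y_n)\le\gamma_{i,n}\big[g_{k\alpha}(\pi_n)+2B_n+\langle e_\alpha-\pi_{k,n},U_{k,n}\rangle\big].$$

Since $B_n\to0$, we have $2\sum_{m<n}\gamma_{i,m}B_m\le A+\epsilon\tau_{i,n}$ for all $n$ once $A$ is large. By Theorem B.1, the accumulated noise ever exceeds $A+\epsilon\tau_{i,n}$ with probability at most

$$4\sum_n\frac{\gamma_{i,n}^2\sigma_{i,n}^2}{(A+\epsilon\tau_{i,n+1})^2}.$$

By dominated convergence, this is at most $\eta/|\mathcal X|$ for large $A$.

Lemma C.1(b) gives $E_{k\alpha}(Y_1)\le C_0-M$. Hence, with probability at least $1-\eta$,

$$\pi_{k\alpha,n}\le\varphi(2C_0+2A-M-c\tau_{i,n})$$

for all excluded actions, as long as the preceding iterates lie in $\{D\le r_0\}$. Set $c_1=2C_0+2A$, and choose $M_0$ with $2|\mathcal X|\varphi(c_1-M_0)\le r_0$. The claim follows by induction. ∎

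### E.4 Synchronous learning

*Proof of Proposition 2.* The first claim is Lemma E.1(a). For the second, Proposition 1(a) already concerns synchronous methods, so only the construction in Proposition 1(b) needs to change. Take $\pi^*$ deterministic, and let all players use the steps $\gamma n^{-2/3}$. Give each opponent the score $0$ on the actions prescribed by $\pi^*$ and $-M$ elsewhere. For large $M$, the iterates stay within $O(\gamma)$ of the edge through episode $\bar n+1$. The rest of the argument is unchanged. ∎

*Proof of Theorem 3.* (a) We turn the time average into a pointwise drift by adding a bounded auxiliary function (cf. [12, 21]). Fix $c<c'<c''<-\Lambda$ and $(k,\alpha)\in\mathcal X$. Write $f=g_{k\alpha}\circ\psi^{\mathcal B}$ and $F=v\circ\psi^{\mathcal B}$, both of which are bounded and Lipschitz. Choose $T$ with $\int_0^Tf(\Phi_ty)\,dt\le-c''T$ for all $y$, and set

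$$W^0(y)=\int_0^T(1-t/T)\,f(\Phi_ty)\,dt.$$

This function is bounded, and it is Lipschitz by Grönwall's inequality. Its derivative along the flow is $-f(y)+T^{-1}\int_0^Tf(\Phi_ty)\,dt$. Hence $f+\langle\nabla W^0,F\rangle\le-c''$ almost everywhere.

Let $W$ be a mollification of $W^0$ at radius $\delta$. It is bounded and has a bounded Lipschitz gradient. Since $f$ and $F$ are Lipschitz, $f+\langle\nabla W,F\rangle\le-c''+O(\delta)$ everywhere. By Lemma C.1(a), replacing $\psi^{\mathcal B}$ with $\psi$ changes the left-hand side by $O(D(\psi(y)))$. Thus (D.2) holds for small $\delta$ and $r_0$, and Lemma D.3 applies.

(b) Fix $y$, $T$ and $(k,\alpha)\in\mathcal X$. Lower all excluded scores of $y$ by $M$, and let $y^M(t)$ be the solution of $\dot y=v(\psi(y))$ from this point. Write $\pi^M(t)=\psi(y^M(t))$.

Scores move at bounded speed, so $D(\pi^M(t))\to0$ uniformly on $[0,T]$ as $M\to\infty$. Lemma C.1(a) and Grönwall's inequality, applied to the allowed coordinates, then give $\pi^M(t)\to\psi^{\mathcal B}(\Phi_ty)$ uniformly on $[0,T]$.

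For large $M$, the hypothesis applies to this initialization. Letting $\gamma\to0$ in (8) and using Lemma D.2, we obtain

$$\theta'(\pi^M_{k\alpha}(T))\le\theta'(\pi^M_{k\alpha}(0))+c_1-cT.$$

For steep kernels, (C.1) holds with equality. Hence (9) and Lemma C.1(b) give

$$\int_0^Tg_{k\alpha}(\pi^M(t))\,dt=E_{k\alpha}(y^M(T))-E_{k\alpha}(y^M(0))\le2C_0+c_1-cT.$$

Let $M\to\infty$, take the supremum over $y$, divide by $T$, and let $T\to\infty$. This yields $\Lambda\le-c$.

(c) This part follows the transverse instability argument of [3], adapted to the boundary of a polytope. For the entropic kernel, the mean dynamics induce the smooth flow $\Theta$ of

$$\dot\pi_{k\beta}=\pi_{k\beta}\,g_{k\beta}(\pi)$$

on $\Pi$, which preserves the relative interior of every face. The image of $\psi^{\mathcal B}$ is dense in $\mathcal C$, so Theorem B.2 gives

$$\Lambda=\max_{(k,\alpha)\in\mathcal X}\ \sup\Big\{\int g_{k\alpha}\,d\mu:\ \mu\text{ ergodic for }\Theta\text{ on }\mathcal C\Big\}.\tag{E.6}$$

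Choose $(k,\alpha)$ and an ergodic $\mu$ with $\int g_{k\alpha}\,d\mu>0$. By ergodicity, $\mu$ is carried by the relative interior of a single face of $\mathcal C$. Let $\mathcal C'$ be the face obtained from it by also allowing $(k,\alpha)$. The vector field extends smoothly to a neighborhood of $\mathcal C'$ in its affine hull. After a cutoff away from $\mathcal C'$, we may regard it as a field on a torus and apply Theorem B.3 to its time-one map.

For $\mu$-almost every $x$, linearizing the equation for $\pi_{k\alpha}$ at $x_{k\alpha}=0$ gives

$$\big(D\Theta_n(x)z\big)_{k\alpha}=z_{k\alpha}\exp\int_0^ng_{k\alpha}(\Theta_tx)\,dt.$$

By Birkhoff's theorem, this grows exponentially whenever $z_{k\alpha}\ne0$. Hence $H^{cs}\subseteq\{z_{k\alpha}=0\}$, so $H^u$ contains a vector with $z_{k\alpha}>0$. The unstable disc therefore contains points $x'$ arbitrarily close to $x$ with $x'_{k\alpha}>0$. All other coordinates allowed in $\mathcal C'$ are positive at $x$, so we may take $x'\in\mathcal C'$.

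The backward orbit of $x'$ lies in $\Pi$ and approaches $\mathcal C$. Thus every open neighborhood of $\mathcal C$ contains some point $\Theta_{-n}x'$. By continuity, it also contains a full-support policy whose orbit reaches $\{D>D(x')/2\}$. Lemma D.2 completes the proof. ∎

*Proof of Corollary 2.* Fix $\mathcal B$, and add a constant $u$ to a player's reward whenever that player uses an excluded action. On $\mathcal C$, this changes neither the values nor the gradients of allowed actions, and it adds $u\,d^\pi(s)$ to each $g_{k\alpha}$ with $(k,\alpha)\in\mathcal X$. Since $d^\pi(s)$ is bounded away from zero, $-c^*$ and $\Lambda$ are strictly increasing in $u$.

Both are Borel functions of the rewards: $c^*$ is continuous, and $\Lambda$ is a finite maximum of infima of continuous functions. By Fubini's theorem, both are nonzero for almost every reward function. This holds simultaneously for the finitely many sets $\mathcal B$.

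The entropic case now follows from Theorem 3(a) and (c). In the nonsteep case, stability implies compatibility by Proposition 1(a). Conversely, compatibility gives $g_{k\alpha}(\pi)\le0$ whenever $\pi\in\mathcal C$ and $\pi_k$ is pure, so $c^*\ge0$ by Lemma E.1(a). Outside the null set, it follows that $c^*>0$, and Theorem 1 applies. ∎

### E.5 Preferences are not enough under a common clock

*Proof of Theorem 4.* The games have one state and parameters $\varepsilon\in(0,1]$, $q\in[1,2]$ and $u\in[0,2]$. Players 1 and 2 choose $a_1,a_2\in\{-1,1\}$ and receive $a_1a_2$ and $-\varepsilon a_1a_2$, respectively. Player 3 has two actions:

| Action | Reward of player 3 | Probability that the episode continues |
|---|---|---|
| stop | $a_1(q-a_2)/4$ | $0$ |
| go | $a_1(q-a_2)/8-u/32$ | $1/2+a_1(q+a_2)/8$ |

Let $\mathcal B$ exclude only *go*, and write $x=\mathbb E a_1$ and $z=\mathbb E a_2$. On $\mathcal C$, we have $d^\pi=1$ and $V_3=x(q-z)/4$. Therefore

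$$g_{\mathrm{go}}=\frac{x^2(q^2-z^2)-u}{32},\qquad\dot x=(1-x^2)z,\qquad\dot z=-\varepsilon(1-z^2)x.$$

The function $(1-x^2)^\varepsilon(1-z^2)$ is conserved. Its level sets with value in $(0,1)$ are periodic orbits, and boundary orbits converge to vertices. The ergodic measures are thus carried by these periodic orbits, the center and the four vertices. We write $\langle\cdot\rangle$ for the corresponding averages.

By (E.6), $\Lambda=(u^*-u)/32$, where $u^*=\sup\langle x^2(q^2-z^2)\rangle$. By Theorem 3, the face is stochastically asymptotically stable if $u>u^*$, and it is not stochastically stable if $u<u^*$. Averaging the time derivative of $xz$ also gives

$$\langle(1-x^2)z^2\rangle=\varepsilon\,\langle x^2(1-z^2)\rangle.\tag{E.7}$$

(a) Take $q=1$ and $u=2/3$. If $\varepsilon=1$, the two averages in (E.7) are equal and their sum is at most $1$. Hence $u^*\le1/2<u$.

If $\varepsilon=1/100$, consider the orbit $(1-x^2)^\varepsilon(1-z^2)=3/4$, on which $1-z^2\ge3/4$. Wherever $z^2<1/8$ on this orbit, we have $1-x^2\le(6/7)^{100}$. Using (E.7), we obtain

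$$\langle1-x^2\rangle\le8\langle(1-x^2)z^2\rangle+(6/7)^{100}\le\frac8{100}+(6/7)^{100}<\frac19.$$

Hence $u^*>\frac34\cdot\frac89=u$. The two games differ only in the scale of the rewards of player 2.

(b) Take $\varepsilon=1$ and $q^2=2-\nu$ with $\nu\in(0,1)$. On the orbit $(1-x^2)(1-z^2)=\delta$, put $J(\delta)=\langle1-x^2\rangle$. The center gives $J(1)=1$, and the vertices give $J(0)=0$. By (E.7), $\langle x^2\rangle=\langle z^2\rangle$. Since $x^2z^2=\delta-1+x^2+z^2$ on the orbit, it follows that

$$u^*=1-\nu+\nu R(\nu),\qquad\text{where}\quad R(\nu)=\sup_{\delta\in[0,1]}\big[J(\delta)-\delta/\nu\big].$$

For $\delta\in(0,1)$, the orbit satisfies $\dot x^2=(1-x^2)(1-\delta-x^2)$. Substituting $x=\sqrt{1-\delta}\,\sin\phi$ and using the standard asymptotics of complete elliptic integrals gives

$$J(\delta)=\frac{\int_0^{\pi/2}\big(1-(1-\delta)\sin^2\phi\big)^{1/2}d\phi}{\int_0^{\pi/2}\big(1-(1-\delta)\sin^2\phi\big)^{-1/2}d\phi}\sim\frac2{\log(1/\delta)}\qquad\text{as }\delta\downarrow0.$$

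The terms with $\delta>\nu$ in the definition of $R$ are negative. Hence $0\le R(\nu)\le\sup_{\delta\le\nu}J(\delta)\to0$ as $\nu\downarrow0$. On the other hand,

$$R(\nu)\ge J(\nu^2)-\nu\sim\frac1{\log(1/\nu)}.$$

A semialgebraic function that tends to $0$ at $0^+$ is $O(\nu^p)$ for some $p>0$ [6]. So $R$ is not semialgebraic.

Suppose that the set of stable parameters $(q,u)$ were semialgebraic. Then its lower boundary $u^*(q)$ would be semialgebraic on $(1,\sqrt2)$ by the Tarski–Seidenberg theorem [6], and so would $R$. This contradiction proves (b). ∎
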